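\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath, amssymb, amsthm, mathtools, bm, booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\f}{\bm{f}}
\newcommand{\w}{\bm{\omega}}
\newcommand{\E}{\mathbb{E}}

\title{Random Label Copying for Interpretable Graph Partitioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph partitioning turns point-level spatial predictions into a map with a few connected regions.
Merging locations into groups beforehand makes the computation easier, but it forces the regions to follow the group boundaries.
\citet{Shikuri26} bounded the resulting loss twice, first using all groups and then using only the groups that a partition splits.
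Each bound was derived through its own auxiliary optimization problem.
In this study, we obtain both from one short calculation that needs no such problem.
Every group copies the label and the fitted value of a uniformly random member.
This operation is linear and preserves squared norms in expectation, so the Pythagorean identity and one triangle inequality finish the proof.
The calculation also lowers the constant in the first bound from $2$ to $\sqrt{2}$, which we show to be optimal.
\end{abstract}

\section{Introduction}
Spatial regionalization divides a study area into connected regions on which a quantity of interest is nearly constant \citep{Duque}.
When that quantity is the output of a predictive model, the regions and their means form a readable summary of the model.
\citet{Shikuri25} cast the search for such a summary as a mixed-integer quadratic program and proposed an approximation scheme for large inputs.

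Large inputs are commonly handled by merging points into groups before optimizing.
The error caused by this step has been studied for facility location \citep{Francis} and for clustering data streams \citep{Guha}.
The usual analysis moves each point to a representative of its group and pays for the move through the triangle inequality.
Connected regions need more care, because giving a whole group one label may disconnect a region that passes through it.

\citet{Shikuri26} introduced constraints under which this cannot happen.
The main result of that paper bounds the objective gap between partitions that keep every group whole and partitions that may split groups.
It has a global form (Theorem~4.4 there) and a refined form that depends on which groups are split (Theorem~4.10 there).
The global form is proved by solving an auxiliary problem, whose objective compares averaged data with cluster means of the original data, and then passing to the averaged data and back.
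The refined form repeats the construction on a family of restricted search spaces and compares the optimizers of two further problems.
These are the only proofs of the two statements known to us.

In this study, we prove one inequality that contains both forms.
The proof never searches for a good label for a group; the group takes the label of a random member.
Relabeling then becomes a linear map that preserves squared norms in expectation, and this fact replaces the auxiliary problems.
The idea of relabeling whole groups while holding the cluster means fixed, and the vector $\f_p$ below, are due to \citet{Shikuri26}.
Uniformly sampled representatives are a standard tool for $k$-means \citep{Inaba,Arthur}, and our relabeling is an instance of randomized rounding \citep{Raghavan}.
Our contributions are the shorter argument, the extension of the refined form to the search space of the global form, and an example showing sharpness.
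No result from the cited papers is assumed.
Appendix~\ref{Notation} lists the symbols, and Appendix~\ref{Proofs} contains all proofs.

\section{Spatial Regionalization}
We keep the notation of \citet{Shikuri26}.
Let $G = (V,E)$ be a graph on $V = \{1,\dotsc,n\}$, and let $W = \{1,\dotsc,m\}$ be a set of \emph{labels}.
An assignment $\w \in W^n$ has \emph{clusters} $V_j(\w) \coloneqq \{i \in V : \omega_i = j\}$.
For $\bm{y} \in \mathbb{R}^n$, the vector $g(\w;\bm{y})$ replaces each entry of $\bm{y}$ by the mean over its cluster.
Given a search space $\mathcal{A} \subseteq W^n$, the problem $\mathrm{GPP}(\mathcal{A},\bm{y})$ is to minimize $\|\bm{y} - g(\w;\bm{y})\|_2$ over $\w \in \mathcal{A}$.
Throughout, $\f \in \mathbb{R}^n$ is an arbitrary vector of predictions, and
\begin{align*}
L(\w) \coloneqq \|\f - g(\w;\f)\|_2.
\end{align*}
Since the mean minimizes the sum of squared deviations,
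\begin{align}
\label{least_squares}
L(\w) \leq \|\f - \bm{h}\|_2 \quad \text{whenever $\bm{h}$ is constant on each cluster of $\w$.}
\end{align}

\section{Interpretable Partition}
Fix a partition of $V$ into nonempty \emph{groups} $S_1,\dotsc,S_l$, each inducing a connected subgraph.
Let $V_\circ \coloneqq \{1,\dotsc,l\}$, and let $\sigma_i \in V_\circ$ be the index of the group containing $i$.
Under an assignment $\w$, a \emph{core group} carries one label and a \emph{boundary group} carries several.
We write $B_\circ(\w) \subseteq V_\circ$ for the indices of the boundary groups.
\citet{Shikuri26} compares the following search spaces.

\begin{definition}
\label{spaces}
Let $\w \in W^n$.
\begin{itemize}
\item $\w \in \underline{\Omega}$ if it has no boundary group and each cluster is empty or connected in $G$.
\item $\w \in \Omega$ if each cluster is empty or connected after the deletion of any collection of boundary groups, including the empty collection.
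\item $\w \in \overline{\Omega}$ if $(c_{\sigma_i})_{i \in V} \in \underline{\Omega}$ whenever each $c_k$ is a label that $\w$ uses on $S_k$.
\end{itemize}
\end{definition}

For $S_\circ \subseteq V_\circ$, let $\f_p(S_\circ)$ be obtained from $\f$ by averaging within each group $S_k$ with $k \in S_\circ$ and keeping all other entries.
Set
\begin{align*}
\f_\sigma \coloneqq \f_p(V_\circ), \qquad d(S_\circ) \coloneqq \|\f - \f_p(S_\circ)\|_2 \leq \|\f - \f_\sigma\|_2.
\end{align*}
The vector $\f - \f_p(S_\circ)$ sums to zero on each averaged group and vanishes elsewhere.
Hence every $\bm{h}$ that is constant on each averaged group satisfies the Pythagorean identity
\begin{align}
\label{pythagoras}
\|\f - \bm{h}\|_2^2 = d(S_\circ)^2 + \|\f_p(S_\circ) - \bm{h}\|_2^2.
\end{align}

Let $\underline{\w}$ be any optimal assignment for the aggregated problem $\mathrm{GPP}(\underline{\Omega},\f_\sigma)$.
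The quantity to be bounded is the gap
\begin{align*}
\epsilon(\underline{\w},\w) \coloneqq L(\underline{\w}) - L(\w).
\end{align*}
As observed in Proposition~3.1 of \citet{Shikuri26}, identity \eqref{pythagoras} has the following consequence.

\begin{proposition}
\label{aggregation}
The assignment $\underline{\w}$ minimizes $L$ over $\underline{\Omega}$.
\end{proposition}

\section{Boundary Flexibility}
In this section, we bound the amount by which splitting groups can lower the objective.
We first define the copying operation and then state the inequality that it yields.

\subsection{Random Label Copying}
\begin{definition}
\label{copying}
Fix $\w \in \overline{\Omega}$, and draw a uniformly random vertex $r_k$ from each boundary group $S_k$.
For any vector $\bm{z}$ indexed by $V$, define
\begin{align*}
[T\bm{z}]_i \coloneqq
\begin{cases}
z_{r_k} & \text{if $i$ lies in the boundary group $S_k$,} \\
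z_i & \text{if $i$ lies in a core group.}
\end{cases}
\end{align*}
\end{definition}

The map $T$ applies to labels as well as to real vectors.
On $\mathbb{R}^n$ it is linear, and it does not depend on $\f$.
We use two of its properties.

\begin{lemma}
\label{properties}
The map $T$ satisfies
\begin{align}
\label{isometry}
\E \|T\bm{z}\|_2^2 &= \|\bm{z}\|_2^2 && \text{for every fixed } \bm{z} \in \mathbb{R}^n, \\
\label{feasible}
L(\underline{\w}) &\leq \|\f - T g(\w;\f)\|_2 && \text{for every outcome of the draw.}
\end{align}
\end{lemma}

Copying is also available on $\Omega$, by the next statement.
It is Theorem~4.7 of \citet{Shikuri26}, where it is derived through a further search space defined by partial reassignments.
We verify it directly.

\begin{proposition}
\label{inclusion}
$\underline{\Omega} \subseteq \Omega \subseteq \overline{\Omega}$.
\end{proposition}

\subsection{Objective-Gap Bound}
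Averaging the square of \eqref{feasible} and applying \eqref{isometry} gives the main inequality.

\begin{theorem}
\label{main}
Let $\w \in \overline{\Omega}$ and $d \coloneqq d(B_\circ(\w))$.
Then
\begin{align}
\label{main_inequality}
L(\underline{\w})^2 \leq d^2 + \bigl(d + L(\w)\bigr)^2.
\end{align}
\end{theorem}

Both bounds of \citet{Shikuri26} follow by taking square roots.
The refined one is stated in terms of
\begin{align*}
\eta(S_\circ) \coloneqq \|\f_p(S_\circ) - g(\underline{\w};\f)\|_2 - \|\f - \f_p(S_\circ)\|_2.
\end{align*}

\begin{corollary}
\label{bounds}
The following statements hold.
\begin{enumerate}
\item[(i)] If $\w$ is optimal for $\mathrm{GPP}(\overline{\Omega},\f)$ or for $\mathrm{GPP}(\Omega,\f)$, then
\begin{align*}
0 \leq \epsilon(\underline{\w},\w) \leq \sqrt{2}\, d(B_\circ(\w)) \leq \sqrt{2}\, \|\f - \f_\sigma\|_2.
\end{align*}
\item[(ii)] Every $\w \in \overline{\Omega}$, and in particular every $\w \in \Omega$, satisfies
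\begin{align*}
\epsilon(\underline{\w},\w) \leq \|\f - g(\underline{\w};\f)\|_2 - \eta(B_\circ(\w)).
\end{align*}
\end{enumerate}
\end{corollary}

Part (i) gives Theorem~4.4 and Corollary~4.8 of \citet{Shikuri26}, with $\sqrt{2}$ in place of $2$.
Part (ii) gives Theorem~4.10 there, extended from $\Omega$ to $\overline{\Omega}$, and maximizing its right-hand side over $\Omega$ gives Corollary~4.11.
On $\Omega$, inequality \eqref{main_inequality} is equivalent to that Theorem~4.10.
For this smaller space, the constant $\sqrt{2}$ is therefore implicit in the earlier work, although it is not stated.

The saving comes from \eqref{isometry}.
A label chosen to minimize a residual is tied to one objective, and the earlier proofs record its effect as an optimality statement for an auxiliary problem (Lemmas~4.3 and~4.9 there).
That statement must then be transferred to the objective of interest.
Identity \eqref{isometry} holds for all vectors at once, so it applies to whichever residual the calculation produces.
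Moreover, $T$ leaves the core groups alone, so the refined form needs no restricted search space.

\section{Sharpness}
In this section, we show that nothing is lost by choosing the labels at random.
A path with three groups and two labels already makes Theorem~\ref{main} asymptotically tight, for every ratio of $L(\w)$ to $d$.

\begin{proposition}
\label{sharpness}
For every $t \geq 0$, there is a sequence of instances on paths, with $m = 2$, $l = 3$, and $\w \in \Omega$, along which
\begin{align*}
\frac{L(\w)}{d} \to t \qquad \text{and} \qquad \frac{L(\underline{\w})^2}{d^2} \to 1 + (1+t)^2,
\end{align*}
where $d = d(B_\circ(\w))$.
Moreover, the constant $\sqrt{2}$ in Corollary~\ref{bounds}(i) cannot be lowered for either search space.
\end{proposition}

\section{Conclusion}
In this study, we gave a single short proof of the global and refined objective-gap bounds of \citet{Shikuri26}.
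Copying from a random member of each group yields a feasible partition and preserves squared norms in expectation.
These two facts take the place of the auxiliary optimization problems.
The resulting inequality holds on all of $\overline{\Omega}$ and identifies $\sqrt{2}$ as the best constant in the global bound.

\subsection*{AI Use Statement}
An AI system produced the arguments and the text of this paper.
They have not been independently refereed.

\clearpage
\appendix
\begin{center}
{\Large\bfseries Supplementary Materials}
\end{center}

\section{Notation}
\label{Notation}

\begin{center}
\begin{tabular}{c|l}
\toprule
Notation & Description \\
\midrule
$V_j(\w)$, $S_k$ & the cluster with label $j$; the $k$-th group \\
$B_\circ(\w)$ & the indices of the groups on which $\w$ is not constant \\
$\underline{\Omega}$, $\Omega$, $\overline{\Omega}$ & the search spaces of Definition~\ref{spaces} \\
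$g(\w;\f)$ & $\f$ averaged within each cluster of $\w$ \\
$\f_p(S_\circ)$, $\f_\sigma$ & $\f$ averaged within the groups indexed by $S_\circ$; within all groups \\
$L(\w)$ & $\|\f - g(\w;\f)\|_2$ \\
$d(S_\circ)$ & $\|\f - \f_p(S_\circ)\|_2$ \\
$\underline{\w}$ & a minimizer of $\mathrm{GPP}(\underline{\Omega},\f_\sigma)$ \\
$\epsilon(\underline{\w},\w)$ & $L(\underline{\w}) - L(\w)$ \\
$\eta(S_\circ)$ & $\|\f_p(S_\circ) - g(\underline{\w};\f)\|_2 - d(S_\circ)$ \\
$T$ & the copying map of Definition~\ref{copying} \\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs}
\label{Proofs}

\subsection{Proof of Proposition~\ref{aggregation}}
For $\w \in \underline{\Omega}$, each cluster is a union of groups, so $g(\w;\f) = g(\w;\f_\sigma)$.
Taking this vector as $\bm{h}$ in \eqref{pythagoras} gives
$L(\w)^2 = d(V_\circ)^2 + \|\f_\sigma - g(\w;\f_\sigma)\|_2^2$,
which $\underline{\w}$ minimizes by definition. \qed

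\subsection{Proof of Lemma~\ref{properties}}
A boundary group $S_k$ contributes $|S_k|\, z_{r_k}^2$ to $\|T\bm{z}\|_2^2$, and this has expectation $\sum_{i \in S_k} z_i^2$.
All other entries are unchanged, so \eqref{isometry} holds.

The assignment $T\w$ gives each group a single label already used on it.
Hence $T\w \in \underline{\Omega}$, by the definition of $\overline{\Omega}$.
Labels and fitted values are copied from the same vertices, so $Tg(\w;\f)$ is constant on each cluster of $T\w$.
Proposition~\ref{aggregation} and \eqref{least_squares} now give
$L(\underline{\w}) \leq L(T\w) \leq \|\f - Tg(\w;\f)\|_2$. \qed

\subsection{Proof of Proposition~\ref{inclusion}}
An assignment in $\underline{\Omega}$ has no boundary group to delete, so it lies in $\Omega$.

Let $\w \in \Omega$, and for each $k$ let $c_k$ be a label used on $S_k$.
Fix $j \in W$, and put $U \coloneqq \bigcup_{k : c_k = j} S_k$.
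A group that meets $V_j(\w)$ and has $c_k \neq j$ carries at least two labels.
Thus $A \coloneqq V_j(\w) \cap U$ arises from $V_j(\w)$ by deleting boundary groups, and it is empty or connected.
Every group contained in $U$ is connected and meets $A$.
Therefore $U$ is empty or connected, which shows that $\w \in \overline{\Omega}$. \qed

\subsection{Proof of Theorem~\ref{main}}
Put $\bm{u} \coloneqq g(\w;\f)$ and $\bm{p} \coloneqq \f_p(B_\circ(\w))$.
Both $T\bm{u}$ and $\bm{p}$ are constant on each boundary group; in particular, $T\bm{p} = \bm{p}$.
Hence
\begin{align*}
L(\underline{\w})^2
&\leq \E \|\f - T\bm{u}\|_2^2 && \text{by \eqref{feasible}} \\
&= d^2 + \E \|T(\bm{p} - \bm{u})\|_2^2 && \text{by \eqref{pythagoras} and } T\bm{p} = \bm{p} \\
&= d^2 + \|\bm{p} - \bm{u}\|_2^2 && \text{by \eqref{isometry}} \\
&\leq d^2 + \bigl(d + L(\w)\bigr)^2,
\end{align*}
where the last step is the triangle inequality $\|\bm{p} - \bm{u}\|_2 \leq \|\bm{p} - \f\|_2 + \|\f - \bm{u}\|_2$. \qed

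\subsection{Proof of Corollary~\ref{bounds}}
By Proposition~\ref{inclusion}, Theorem~\ref{main} applies to $\w$ in both parts.
Let $d \coloneqq d(B_\circ(\w))$.

(i) Both search spaces contain $\underline{\w}$, so the gap is nonnegative.
The right-hand side of \eqref{main_inequality} equals $L(\w)^2 + 2dL(\w) + 2d^2$, which is at most $(L(\w) + \sqrt{2}\,d)^2$.
Hence $\epsilon(\underline{\w},\w) \leq \sqrt{2}\,d \leq \sqrt{2}\,\|\f - \f_\sigma\|_2$.

(ii) Identity \eqref{pythagoras} with $\bm{h} = g(\underline{\w};\f)$, followed by \eqref{main_inequality}, gives
\begin{align*}
\eta(B_\circ(\w)) = \sqrt{L(\underline{\w})^2 - d^2} - d \leq L(\w).
\end{align*}
Subtracting both sides from $L(\underline{\w})$ proves the claim. \qed

\subsection{Proof of Proposition~\ref{sharpness}}
Let $a \coloneqq 1 + t$ and $N \geq 1$.
Divide a path with $2N+2$ vertices into consecutive groups $S_1, S_2, S_3$ of sizes $N, 2, N$, and set
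\begin{align*}
\f \coloneqq (\underbrace{-a,\dotsc,-a}_{N},\, -1,\, 1,\, \underbrace{a,\dotsc,a}_{N}).
\end{align*}
Let $\w$ assign label $1$ to the left half and label $2$ to the right half.
Its only boundary group is $S_2$, and both halves stay connected when $S_2$ is deleted.
Thus $\w \in \Omega$, and
\begin{align*}
d^2 = \|\f - \f_\sigma\|_2^2 = 2, \qquad L(\w)^2 = \frac{2N}{N+1}\, t^2.
\end{align*}
Since $S_1 \cup S_3$ is disconnected, an assignment in $\underline{\Omega}$ either has one nonempty cluster or joins $S_2$ to exactly one end group.
The squared objective is $2 + 2Na^2$ in the first case and $2 + 2Na^2/(N+2)$ in the second.
Therefore
\begin{align*}
L(\underline{\w})^2 = 2 + \frac{2N}{N+2}\,(1+t)^2,
\end{align*}
and letting $N \to \infty$ gives the two limits.

For $t = 0$, we have $L(\w) = 0$, so $\w$ is optimal over both $\Omega$ and $\overline{\Omega}$.
In this case
$\epsilon(\underline{\w},\w) / \|\f - \f_\sigma\|_2 = \sqrt{1 + N/(N+2)}$,
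which tends to $\sqrt{2}$. \qed

\end{document}
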